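# Square Grids Asymptotically Minimize Average 2-D Location Error among Half-Plane Classes of Given Boundary Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spatially hierarchical classification locates a device by deciding on which side of each line of a grid it lies. We ask whether tilted lines would locate it better. Assuming error-free classifiers and a uniformly distributed location in the unit square, we prove that half-plane classes with total boundary length $L$ have mean error at least $(0.765\ldots-o(1))/L$ as $L\to\infty$. The square grid attains this bound and is asymptotically optimal for every other positive moment of the error as well. Among periodic layouts of given length per unit area, it is the unique minimizer of each moment. The main tool is an inequality for convex polygons that is tight for all regular polygons. If the number of classes is fixed instead of their length, we obtain a weaker result: no layout reduces the grid's root-mean-square error by 20%.**

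## I. Introduction

A fingerprint localization system based on classification must choose its classes before it is trained. This choice limits its accuracy, because correct classifiers cannot distinguish two locations that belong to the same classes. Tran and Pham [1] choose nested half-planes bounded by equally spaced horizontal and vertical lines, and find the location by binary search. As the prediction error of the classifiers tends to zero, their error bound reduces to a quantization term determined by the grid.

Nothing in the training procedure requires the lines to be parallel to the axes, and there are reasons to tilt them. With the same length of boundary, three families of lines can form 15% more cells than the square grid, with three quarters of the area covered by regular hexagons. Hexagons, moreover, are the best cells for unconstrained quantization in the plane [2]. We therefore ask: *can any other system of half-plane classes give a smaller average location error?*

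We measure the size of a system by the total length $L$ of its class boundaries. For the classes of [1] in the unit square, $L$ equals the number of classes. In general it measures sensitivity to noise. By Crofton's formula, moving a random location a small distance $\varepsilon$ in a random direction changes $2\varepsilon L/\pi+o(\varepsilon)$ memberships on average.

Our contribution is to show that, for error-free classifiers and a uniform location, the square grid is asymptotically optimal at given $L$. This holds for the mean error used in [1], for every positive moment of the error, and for a wider family of losses.

The usual route to such a result is Euler's formula, which shows that the cells have at most four sides on average. That is insufficient here, since triangles of negligible area can offset large cells with many sides. We replace the number of sides by the *sum of the sines of the angles*. Straight lines supply only a limited amount of this quantity, and we prove a sharp lower bound on the error in terms of it and the perimeter.

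Earlier work is reviewed in §II. The bounds are derived in §III and compared with specific layouts in §IV. Open questions follow in §V.

## II. Related Work

Axis-parallel half-plane classes were used for sensor networks by Tran and Nguyen [3] and for indoor fingerprinting in [1]. Both works analyze the effect of classifier mistakes with the geometry held fixed.

The geometry is a quantization problem. Fejes Tóth's moment theorem [2] states that, for any nondecreasing loss, $n$ points represent a square no better on average than the center of a regular hexagon of $1/n$ of the area represents that hexagon. Our decomposition of cells into right triangles comes from this tradition. The theorem constrains only the number of cells, and its extremal partition cannot be formed by full lines.

Quantizers formed by hyperplanes have been studied by counting cells. Thao and Vetterli [4] obtain lower bounds of the correct order in this way. In the plane, the isoperimetric inequality for an associated zonoid shows that a periodic layout of length $\lambda$ per unit area has at most $\lambda^2/\pi$ cells per unit area; see [5] for the method. With the moment theorem, this gives a root-mean-square (RMS) error of at least $0.709/\lambda$, against $0.816/\lambda$ for the grid.

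Two works are closest to our question. Baccelli and O'Reilly [6] compare the grid with two Poisson hyperplane tessellations of equal intensity and find that the grid has the smallest distortion of the three. Chataignon and Rini [7] optimize a fixed number of hyperplanes numerically and observe a tendency toward rectangular cells for a uniform source on a square. Neither proves optimality. We know of no earlier sharp bound on the average error of a general line arrangement.

## III. Proposed Technique

The location $x$ is uniform in $\mathcal D=[0,1]^2$. A *layout* is a finite set of lines meeting the interior of $\mathcal D$, each bounding one class. The lines cut $\mathcal D$ into convex *cells*, and $L$ denotes their total length in $\mathcal D$. Classifiers are assumed to be error-free, so a positioning algorithm learns at most the cell $K$ containing $x$. It returns some point $c_K$, with error $\mathrm{err}(x)=|x-c_K|$. Randomizing this point cannot lower the minimum expected loss.

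### A. Loss Functions

A loss $f:[0,\infty)\to[0,\infty)$ is *admissible* if it is continuous and nondecreasing and $t\mapsto f(e^t)$ is convex. Examples are $f(r)=r^p$ for every $p>0$, and all nonnegative nondecreasing convex functions. Define

$$g(\rho)=\int_0^1 2u f(u\rho)\,du,\qquad \Psi(h,r)=\int_0^1 g(\rho_\tau)\,d\tau,\qquad \rho_\tau^2=(1-\tau^2)h^2+\tau^2r^2 .$$

For $0<h<r$, $\Psi(h,r)$ is the mean of $f(|x|)$ over the right triangle with vertices $(0,0)$, $(h,0)$ and $(h,\sqrt{r^2-h^2})$. In particular, the mean loss about the center of a square of side $a$ is

$$E_f(a)=\Psi\big(a/2,\;a/\sqrt2\big).$$

Since $g(\rho)=2\rho^{-2}\int_0^\rho tf(t)\,dt$, both $g$ and $\Psi$ are continuously differentiable for positive arguments. The function $g(e^t)$ is convex and nondecreasing, so $\rho g'(\rho)$ is nonnegative and nondecreasing. Also, $\log\rho_\tau$ is convex in $(\log h,\log r)$, being half the logarithm of a sum of exponentials. Thus $\Psi$ is nondecreasing in each argument and convex in $(\log h,\log r)$.

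### B. Error Analysis for Convex Cells

Consider finitely many convex polygons $K$, each with an estimate $c_K$. Let $A$ be their total area, $P$ their total perimeter, and $S$ the sum of the sines of all their interior angles. Put

$$h_0=2A/P,\qquad r_0=\sqrt{2A/S}.$$

We will show that the mean loss is at least $\Psi(h_0,r_0)$.

*1) A supporting bound:* With derivatives taken at $(h_0,r_0)$, set

$$\alpha=h_0^2\Psi_h\ge0,\qquad \gamma=\tfrac12r_0^3\Psi_r\ge0,\qquad \beta=\Psi(h_0,r_0)+\frac{\alpha}{h_0}+\frac{\gamma}{r_0^2}.$$

Convexity and the inequality $\log t\ge1-1/t$ give, for all $h,r>0$,

$$\Psi(h,r)\ \ge\ \Psi(h_0,r_0)+\frac{\alpha}{h_0}\log\frac h{h_0}+\frac{\gamma}{r_0^2}\log\frac{r^2}{r_0^2}\ \ge\ \beta-\frac\alpha h-\frac\gamma{r^2}.\tag{1}$$

Our target for a single polygon, with perimeter $P(K)$ and sine sum $S(K)$, is

$$2\int_K\big(\beta-f(|x-c_K|)\big)\,dx\ \le\ \alpha P(K)+\gamma S(K).\tag{2}$$

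Projecting $c_K$ onto $K$ does not increase its distance to any point of $K$. By continuity, it is then enough to treat interior points $c_K$. We take $c_K$ as the origin.

The perpendicular from the origin to an edge's line may miss the edge. Some right triangles then enter with a negative sign, and (1) cannot be applied to them. To handle this, we use the monotone envelope

$$M(h,r)=\max_{0\le z\le h}z\big(\beta-\Psi(z,r)\big),\qquad 0<h\le r.$$

It is nondecreasing in $h$, and (1) implies

$$0\le M(h,r)\le\alpha+\gamma h/r^2.\tag{3}$$

*2) Edges:* Take an edge whose line is at distance $h$ from the origin. Let $t$ be signed distance along this line from the foot of the perpendicular, and write $r=\sqrt{h^2+t^2}$ and $H(t)=tM(h,r)$. We claim that

$$H'(t)\ge h\big(\beta-g(r)\big)\quad\text{for almost every }t.\tag{4}$$

For $0<z\le h$, let

$$m_j=\int_0^1\tau^j\,\frac{g'(\rho_\tau)}{\rho_\tau}\,d\tau\qquad(j=0,2),$$

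with $\rho_\tau$ evaluated at $(z,r)$. Differentiation, and an integration by parts in $\tau$, give at $(z,r)$

$$\Psi_h=z(m_0-m_2),\qquad \Psi_r=rm_2,\qquad g(r)-\Psi=(r^2-z^2)m_2.\tag{5}$$

Since $\tau r\le\rho_\tau\le r$ and $\rho g'(\rho)$ is nondecreasing, $0\le\Psi_r\le g'(r)$ uniformly in $z$. Hence $M(h,\cdot)$ and $H$ are locally Lipschitz. As $H$ is odd, it suffices to prove (4) at each $t>0$ for which $M(h,\cdot)$ is differentiable at $r$. Let $z$ attain the maximum there.

If $z=0$, then $M(h,\cdot)$ takes its minimum value $0$ at $r$, so $H'(t)=0$. Also $\beta\le\Psi(h,r)\le g(r)$, and (4) follows.

If $z>0$, the function $z(\beta-\Psi(z,\cdot))$ touches $M(h,\cdot)$ from below at $r$, so their derivatives agree. Therefore $H'(t)=z(\beta-\Psi)-zt^2m_2$. By (5) and $t^2=r^2-h^2$,

$$H'(t)-h\big(\beta-g(r)\big)=(h-z)\Big[z(h+z)m_2-\big(\beta-g(r)\big)\Big].\tag{6}$$

This vanishes when $z=h$. When $0<z<h$, stationarity in $z$ gives $\beta-\Psi=z\Psi_h$, and (5) turns this into $\beta-g(r)=z^2m_0-r^2m_2$. With $q=\sqrt{r^2/z^2-1}$, the bracket in (6) is then at least

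$$(2z^2+r^2)m_2-z^2m_0=\int_0^1W(\tau)\,\rho_\tau g'(\rho_\tau)\,d\tau,\qquad W(\tau)=\frac{(q^2+3)\tau^2-1}{1+q^2\tau^2}.$$

The function $W$ changes sign once, from negative to positive, and the other factor is nonnegative and nondecreasing in $\tau$. Replacing that factor by its value at the sign change cannot increase the integral. It remains to check that

$$\int_0^1W\,d\tau=\frac{2q^2+3}{q^3}\left[\frac{q(q^2+3)}{2q^2+3}-\arctan q\right]\ge0.$$

The last bracket vanishes at $q=0$ and has derivative

$$\frac{2q^6+q^4}{(2q^2+3)^2(1+q^2)}\ge0.$$

This proves (4).

Now let the edge be $t_-\le t\le t_+$. Assign to its endpoints the signed offsets $s=-t_-$ and $s=t_+$, which add up to its length. For the triangle $T$ spanned by the edge and the origin, (4) gives

$$2\int_T\big(\beta-f(|x|)\big)dx=\int_{t_-}^{t_+}h\big(\beta-g(r)\big)dt\ \le\sum_{\text{endpoints }v}s\,M(h,|v|).\tag{7}$$

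*3) Corners:* Take a vertex $v$ with $|v|=r$ and interior angle $\theta$. Its two edges have distances $h_i=r\cos\psi_i$ and offsets $s_i=r\sin\psi_i$, where $|\psi_i|<\pi/2$. The segment from $v$ to the origin makes the angle $\pi/2-\psi_i$ with edge $i$. Hence

$$\psi_1+\psi_2=\pi-\theta>0,\qquad r^2\sin\theta=h_1s_2+h_2s_1.$$

Label the edges so that $\psi_1\ge\psi_2$. Then $s_1\ge|s_2|$, $s_1+s_2>0$ and $h_1\le h_2$. The vertex contributes $C_v=s_1M(h_1,r)+s_2M(h_2,r)$ to the sum of (7) over all edges. There are two cases.

- If $s_2\ge0$, applying (3) to both terms gives
$$C_v\le\alpha(s_1+s_2)+\gamma\sin\theta-\frac{\gamma}{r^2}(h_2-h_1)(s_1-s_2).\tag{8}$$
- If $s_2<0$, monotonicity gives $C_v\le(s_1+s_2)M(h_1,r)$, and then (3) gives
$$C_v\le\alpha(s_1+s_2)+\gamma\sin\theta-\frac{\gamma}{r^2}(h_2-h_1)s_1.\tag{9}$$

Both subtracted terms are nonnegative, and the offsets sum to $P(K)$. Summing over the vertices proves (2). Summing (2) over the polygons shows that the mean loss is at least

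$$\beta-\frac{\alpha P}{2A}-\frac{\gamma S}{2A}=\Psi(h_0,r_0).$$

*4) Equality:* For congruent regular polygons, $h_0$ is the inradius and $r_0$ is the circumradius, so their centers attain the bound.

Conversely, suppose equality holds for $f(r)=r^p$. Then $\alpha,\gamma>0$, and (2) is tight for every $K$, so $c_K$ minimizes $\int_K|x-c|^p\,dx$. This minimizer is interior. Otherwise some direction $u$ has $(x-c_K)\cdot u>0$ throughout the interior of $K$, and the derivative of the integral in that direction is negative.

The subtracted term in (9) is now strictly positive, so that case cannot occur. Equality in (8), with its last term zero, forces $h_1=h_2$ and equality in the upper bound of (3). The latter requires $z=h_1$ and equality in (1), so $(h_1,r)=(h_0,r_0)$. Every edge is thus at distance $h_0$ from $c_K$ and every vertex at distance $r_0$, which makes $K$ regular. We have proved the following.

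**Proposition III.1** (Bound for Convex Cells)**.** *Let finitely many convex polygons have total area $A$, total perimeter $P$ and sine sum $S$. For every admissible $f$ and all points $c_K$,*

$$\frac1A\sum_K\int_Kf(|x-c_K|)\,dx\ \ge\ \Psi\!\left(\frac{2A}P,\sqrt{\frac{2A}S}\right).\tag{10}$$

*For $f(r)=r^p$ with $p>0$, equality holds exactly when the polygons are congruent and regular and the $c_K$ are their centers.*

For squared error, $\Psi(h,r)=h^2/3+r^2/6$. As a corollary, the polar moment of inertia of a convex polygon is at least $4A^3/(3P^2)+A^2/(3S)$.

### C. Error Analysis for Periodic Layouts

We now use the fact that class boundaries are full lines. Let line $i$ have direction $\theta_i$, and write $\sigma_{ij}=|\sin(\theta_i-\theta_j)|$. A cell corner at a crossing is one of the four angles formed by some pair of lines, even if more lines pass through that point. Each crossing pair therefore contributes at most $4\sigma_{ij}$ to $S$. For any weights $a_i\ge0$, we also have

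$$4\sum_{i<j}a_ia_j\sigma_{ij}^2=\Big(\sum_ia_i\Big)^2-\Big|\sum_ia_i(\cos2\theta_i,\sin2\theta_i)\Big|^2\le\Big(\sum_ia_i\Big)^2.\tag{11}$$

This is a planar form of the frame potential inequality [8].

Call a locally finite set of lines in the plane, not all parallel, a *periodic layout* if it is invariant under a two-dimensional lattice. Its lines form finitely many orbits, each a family of parallel lines with some spacing $1/a_i$. Its length per unit area is $\lambda=\sum a_i$, and families $i$ and $j$ cross $a_ia_j\sigma_{ij}$ times per unit area.

Choose one cell from each lattice orbit, and measure the mean loss over these cells. Their total area $A$ is that of a period, and $P=2\lambda A$. By (11), $S\le\lambda^2A$. Proposition III.1 bounds the mean loss below by

$$\Psi\big(1/\lambda,\sqrt2/\lambda\big)=E_f(2/\lambda).$$

For $f(r)=r^p$, the function $\Psi$ is strictly increasing. Equality thus forces every cell to be regular, with inradius $1/\lambda$ and circumradius $\sqrt2/\lambda$, so every cell is a square of side $2/\lambda$. Any two nonparallel lines then cross at a right angle, and the layout is a square grid.

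**Proposition III.2** (Optimal Periodic Layout)**.** *For every admissible $f$, a periodic layout of length $\lambda$ per unit area has mean loss at least $E_f(2/\lambda)$. The square grid attains this value. For $f(r)=r^p$ with $p>0$, it is the only such layout, up to rigid motion.*

### D. Error Analysis for Arbitrary Layouts

In a bounded area, lines can gain extra crossings by bunching together, so the bound on $S$ must be recovered locally. We do this with the blow-up method of Fonseca and Müller [9].

Consider layouts with lengths $L_k\to\infty$ and errors $\mathrm{err}_k$, and let

$$J=\liminf_{k\to\infty}\int_{\mathcal D}f\big(L_k\,\mathrm{err}_k(x)\big)\,dx.$$

Let $\mu_k$ be length measure on the $k$th layout within $\mathcal D$, divided by $L_k$. Pass to a subsequence along which the integrals tend to $J$ and $\mu_k$ converges weakly to a probability measure $\mu$. Let $\ell$ be the density of the absolutely continuous part of $\mu$, so that $\int\ell\le1$.

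*1) One window:* Let $Q$ be a closed square of side $w$ whose concentric enlargement $3Q$ lies in $\mathcal D$. The lines cut $Q$ into convex pieces, each of which keeps the estimate of its original cell. The pieces have total area $w^2$ and total perimeter

$$P_k\le2L_k\mu_k(Q)+4w.$$

Suppose $N_k$ lines meet $Q$. Each has length at least $2w$ in $3Q$, so $N_k\le L_k\mu_k(3Q)/(2w)$. A vertex on the boundary of $Q$ at which $j$ lines enter carries $j+1$ corners. There are thus at most $4N_k+4$ boundary corners, and the sine sum satisfies

$$S_k\le4N_k+4+4\sum_{i<j\text{ crossing in }Q}\sigma_{ij}.\tag{12}$$

Fix $0<\eta\le1/4$. The pairs with $\sigma_{ij}<\eta$ contribute at most $2\eta N_k^2$ to (12).

For the other pairs, set $\delta=\eta^2w$. Let $a_i(y)$ be the length of line $i$ in the closed disk $B(y,\delta)$, divided by $\pi\delta^2$. As a function of the signed distance from $y$ to the line, it is supported in $[-\delta,\delta]$ and has integral $1$. Taking two such distances as coordinates gives

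$$\int a_i(y)a_j(y)\,dy=1/\sigma_{ij}.$$

The integrand is supported within $2\delta/\sigma_{ij}\le2\eta w$ of the crossing, hence in $Q'=(1+4\eta)Q$. For $y\in Q'$ we have $B(y,\delta)\subset3Q$. Applying (11) at each $y$, these pairs contribute at most

$$\int_{Q'}4\sum_{i<j}a_ia_j\sigma_{ij}^2\,dy\ \le\ L_k^2\int_{Q'}\left(\frac{\mu_k(B(y,\delta))}{\pi\delta^2}\right)^2dy.$$

Weak convergence gives $\limsup\mu_k(F)\le\mu(F)$ for closed sets $F$. The last integrand is bounded uniformly in $k$, so the reverse Fatou lemma applies. We obtain

$$\limsup_k\frac{P_k}{L_kw^2}\le\frac{2\mu(Q)}{w^2},\tag{13}$$

$$\limsup_k\frac{S_k}{L_k^2w^2}\le\frac1{w^2}\int_{Q'}\left(\frac{\mu(B(y,\delta))}{\pi\delta^2}\right)^2dy+\frac\eta2\left(\frac{\mu(3Q)}{w^2}\right)^2.\tag{14}$$

*2) Shrinking the window:* By Lebesgue's differentiation theorem, at almost every interior point $x$ the measure $\mu-\ell(x)\,dy$ has total variation $o(t^2)$ on $B(x,t)$ as $t\to0$. Fix such an $x$ and let $Q\ni x$ shrink, keeping $\eta$ fixed. Since $\delta/w$ is constant, $\mu(B(y,\delta))/(\pi\delta^2)\to\ell(x)$ uniformly for $y\in Q'$. The right sides of (13) and (14) tend to

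$$2\ell(x)\qquad\text{and}\qquad\ell(x)^2\Big((1+4\eta)^2+\tfrac{81}2\eta\Big).$$

Given $\lambda>\ell(x)$, choose $\eta$ so that the second limit is below $\lambda^2$. For every sufficiently small $Q\ni x$, we then have $P_k\le2\lambda L_kw^2$ and $S_k\le\lambda^2L_k^2w^2$ for all large $k$. Proposition III.1, applied to the admissible loss $r\mapsto f(L_kr)$, yields

$$J(Q):=\liminf_k\frac1{w^2}\int_Qf(L_k\,\mathrm{err}_k)\,dy\ \ge\ E_f(2/\lambda).\tag{15}$$

*3) Combining the windows:* Divide $\mathcal D$ into dyadic squares of side $2^{-m}$. Let $J_m$ equal $J(Q)$ on each square with $3Q\subset\mathcal D$, and zero on the others. Since $f\ge0$, we have $J\ge\int J_m$ for every $m$. For any $\varepsilon>0$, Fatou's lemma and (15) give

$$J\ \ge\ \int_{\mathcal D}E_f\!\left(\frac2{\ell(x)+\varepsilon}\right)dx\ \ge\ E_f\!\left(\frac2{1+\varepsilon}\right).$$

The second step uses Jensen's inequality and $\int\ell\le1$. Indeed, $E_f(2/\lambda)$ is a nondecreasing convex function of $-\log\lambda$, and so is convex and nonincreasing in $\lambda$. Letting $\varepsilon\to0$ gives $J\ge E_f(2)$.

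The $n\times n$ grid has $L=2n-2$ and cells of side $2/(L+2)$, so it attains this value in the limit. This completes the proof of our main result.

**Proposition III.3** (Asymptotic Optimality of the Square Grid)**.** *Assume error-free classifiers and a uniform location in $\mathcal D$. For every admissible $f$, every sequence of layouts with lengths $L_k\to\infty$, and any positioning algorithms,*

$$\liminf_{k\to\infty}\ \mathbb E\,f(L_k\,\mathrm{err}_k)\ \ge\ E_f(2).$$

*The square grids attain equality. In particular, the least possible mean error and RMS error at length $L$ are asymptotic to*

$$\frac{\sqrt2+\ln(1+\sqrt2)}{3L}\qquad\text{and}\qquad\frac{\sqrt{2/3}}{L}.$$

### E. Error Analysis for a Fixed Number of Classes

A tilted line can have length up to $\sqrt2$ in $\mathcal D$, so fixing the number $N$ of classes is a different problem. Here $A=1$ and $P\le2\sqrt2N+4\le2\sqrt2(N+2)$.

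The sum $\sum_{i<j}\sigma_{ij}$ is the area of the Minkowski sum of $N$ unit segments parallel to the lines. That polygon has perimeter $2N$, so its area is at most $N^2/\pi$. The corner count (12), applied to $\mathcal D$ itself, gives

$$S\le\frac{4N^2}\pi+4N+4\le\frac4\pi(N+2)^2.$$

Substituting in (10) gives a bound for every $N$.

**Proposition III.4** (Bound for $N$ Classes)**.** *Assume error-free classifiers and a uniform location in $\mathcal D$. For every admissible $f$, any layout of $N$ lines satisfies*

$$\mathbb E\,f(\mathrm{err})\ge\Psi\!\left(\frac{1/\sqrt2}{N+2},\ \frac{\sqrt{\pi/2}}{N+2}\right).$$

*In particular, its mean squared error is at least $(2+\pi)/\big(12(N+2)^2\big)$.*

## IV. Evaluation Study

We compare the bounds with specific layouts by exact calculation, using centroids as estimates. The mean squared error in a cell of side $s$ is $s^2/12$ for an equilateral triangle, $s^2/6$ for a rhombus, and $5s^2/12$ for a regular hexagon.

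### A. Results for Fixed Boundary Length

Each entry below has unit boundary length per unit area.

| Partition or bound | Cell side | RMS error |
|---|---|---|
| Lower bound from cell counting (§II) | – | 0.710 |
| Honeycomb (not formed by full lines) | $2/\sqrt3$ | 0.745 |
| **Square grid, and Proposition III.2** | $2$ | **0.816** |
| Rhombi with a $60^\circ$ angle | $4/\sqrt3$ | 0.943 |
| Equilateral triangles | $2\sqrt3$ | 1 |
| Trihexagonal (hexagons and triangles) | $\sqrt3$ | 1 |

Proposition III.2 closes the gap left by cell counting. The honeycomb lies below our bound, so the assumption that boundaries are full lines is necessary.

### B. Results for a Fixed Number of Classes

For even $N$, the square grid has mean squared error $2/\big(3(N+2)^2\big)$. The moment theorem, applied to the at most $(N^2+N+2)/2$ cells of a layout, shows that any competitor retains about 69% or more of the grid's RMS error. Proposition III.4 raises this fraction to $\sqrt{(2+\pi)/8}>0.80$. We do not claim that this constant is sharp.

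### C. Remarks

Monotonicity of the loss, which suffices in the moment theorem, does not suffice here. At unit length density, the trihexagonal layout has $1/(2\sqrt3)$ cells per unit area, against $1/4$ for the grid. Each of its cells contains a disk of radius $1/2$ about its centroid. For any tolerance $0<t\le1/2$, it is therefore $2/\sqrt3$ times as likely as the grid to have error at most $t$, and it beats the grid for the loss $\min(r,1/2)$. The error distributions of the two layouts cross, even though the grid is better in every positive moment.

## V. Conclusions

With error-free classifiers and a uniform location, the square-grid classes of [1] asymptotically minimize every positive moment of the location error among half-plane classes of the same boundary length. This holds even against algorithms that query every class, so the logarithmic search that the grid permits costs no accuracy to leading order. The proof rests on one inequality for convex cells and on the limited sine sum that straight lines can supply.

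Two questions remain open. The first is whether the grid is also asymptotically optimal in the square for a fixed number of classes, where we have only limited the possible RMS gain to 20%. The second is whether the cubic grid minimizes average error in three dimensions.
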